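# On the Global Convergence of Rank-One Alternating Least Squares for Generic Tensors under Noncyclic Update Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chu proved that the alternating least squares method for rank-one approximation converges for almost all tensors when the factors are updated cyclically. This paper examines how far the cyclic order can be relaxed. Suppose that all dimensions are at least two and that the updates fall into rounds, the $n$th of which visits every factor and has at most $L_n$ steps. For almost all tensors of order three, the iterates converge whatever the $L_n$ are. In every format of order five or more, convergence is guaranteed for almost all tensors if and only if $\sum 1/L_n=\infty$. In order four, $L_n=o(n^2)$ suffices and exponential growth does not, and for $2\times2\times2\times2$ tensors the exact condition is $\liminf L_n^{1/n}\le1$. The convergence is linear in the number of rounds. The failures occur on open sets of tensors, with a starting point and an update order chosen for each tensor. In contrast to the cyclic case, genericity cannot in general be dropped.

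**Key words.** rank-one tensor approximation, alternating least squares, high-order power method, global convergence, quasi-cyclic order, generic tensor

**AMS subject classifications.** 15A69, 65K05, 90C26

## 1. Introduction.

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$ be a tensor of order $k\ge3$. We call $I_1\times\cdots\times I_k$ its format and assume throughout that every $I_\ell\ge2$. The rank-one approximation problem asks for a tensor
$$\lambda\,\mathbf u^{(1)}\otimes\cdots\otimes\mathbf u^{(k)},\qquad \|\mathbf u^{(\ell)}\|=1,$$
nearest to $T$ in the Frobenius norm. The alternating least squares (ALS) method optimizes one factor at a time. In this setting it is also called the high-order power method (HOPM) [2].

For the cyclic order $1,\dots,k,1,\dots,k,\dots$, convergence is well understood. Wang and Chu [14, Theorem 3.6] proved that the factors converge for almost all $T$. Uschmajew [13] extended this to all $T$ by means of the Łojasiewicz inequality. Espig and Khachatryan [3] exhibited sublinear, linear, and superlinear behavior. Hu and Li [5] obtained an explicit sublinear rate for all tensors and a linear rate for almost all of them. The Łojasiewicz technique has also been applied to greedy selection of the factor [7], and to block methods that visit every block within a fixed number of steps [15].

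This paper allows a factor to be neglected for longer and longer periods, and allows the order to be chosen by an adversary who watches the iterates. Divide the updates into rounds, each visiting all factors, and let $L_n$ bound the length of the $n$th round. Table 1 summarizes our main results, Theorems 3.5 and 3.6. The case $L_n=k$ contains the theorem of Wang and Chu and the generic linear rate of Hu and Li.

**Table 1.** *Effect of the round lengths on the ALS iterates.*

| Format | Convergence for almost all $T$, in every such order | Divergence on an open set of $T$, for some start and order |
|---|---|---|
| $k=3$ | always | never |
| $2\times2\times2\times2$ | $\liminf L_n^{1/n}\le1$ | $\liminf L_n^{1/n}>1$ |
| $k=4$, any format | $L_n=o(n^2)$ | $\liminf L_n^{1/n}>1$ |
| $k\ge5$ | $\sum 1/L_n=\infty$ | $\sum 1/L_n<\infty$ |

The condition $\sum1/L_n=\infty$ is the quasi-cyclic rule of Tseng and Bertsekas [11, 12] from convex optimization. To our knowledge, neither its necessity for generic tensors nor the special behavior of orders three and four has been observed before.

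The argument has four steps.

1. For generic tensors, one stationary accumulation point forces convergence, in any update order.
2. If there is no such point, the $n$th round raises the objective by at least a constant times $1/L_n$.
3. This alternative is impossible in order three. In order four it drives the iterates toward a rigid configuration, which limits the remaining increase of the objective.
4. From order four on, the timing of the updates can keep two factors moving back and forth along a nearly double singular value.

Section 2 fixes the notation. Section 3 establishes items 1 to 3 and states the main results. The proof of genericity, the construction in item 4, and the treatment of exceptional tensors are in section 5.

Two limitations should be noted. For formats of order four other than $2\times2\times2\times2$, we do not determine the exact threshold. Also, the divergent update orders depend on the tensor and the starting point. We do not claim that a single order fails for an open set of tensors.

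## 2. Preliminaries.

### 2.1. HOPM.

Let $\mathcal M$ be the product of the unit spheres of $\mathbb R^{I_1},\dots,\mathbb R^{I_k}$. Best rank-one approximation is equivalent to maximizing
$$\lambda(\mathbf u)=\langle T,\mathbf u^{(1)}\otimes\cdots\otimes\mathbf u^{(k)}\rangle$$
over $\mathbf u=(\mathbf u^{(1)},\dots,\mathbf u^{(k)})\in\mathcal M$. Let $\mathbf t_\ell(\mathbf u)\in\mathbb R^{I_\ell}$ be the contraction of $T$ with all factors except the $\ell$th. The gradient $\mathbf g$ of $\lambda$ on $\mathcal M$ has the components
$$\mathbf g_\ell(\mathbf u)=\mathbf t_\ell(\mathbf u)-\lambda(\mathbf u)\mathbf u^{(\ell)}.$$
For a set $S$ of modes, write $\mathbf g_S=(\mathbf g_\ell)_{\ell\in S}$. A point is *stationary* if $\mathbf g=0$ there.

An *update of mode $\ell$* replaces $\mathbf u^{(\ell)}$ by $\mathbf t_\ell/\|\mathbf t_\ell\|$. Afterwards $\mathbf g_\ell=0$ and $\lambda=\|\mathbf t_\ell\|$. An immediate repetition of an update changes nothing.

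### 2.2. Schedules.

A *schedule* is a sequence $\ell_0,\ell_1,\dots$ in which every mode occurs infinitely often. The iterate $\mathbf u_{[p+1]}$ is obtained from $\mathbf u_{[p]}$ by updating mode $\ell_p$, and $\lambda_{[p]}=\lambda(\mathbf u_{[p]})$.

A starting point is *admissible* if $\mathbf t_{\ell_0}(\mathbf u_{[0]})\neq0$, and we consider only such points. Then $\lambda_{[1]}>0$, and all later updates are defined because $\|\mathbf t_\ell\|\ge\lambda$.

A schedule has *type $(L_n)$* if there are indices $0=p_1<p_2<\cdots$ such that each *round* $\ell_{p_n},\dots,\ell_{p_{n+1}-1}$ contains all modes, and $p_{n+1}-p_n\le L_n$ for all large $n$. Here the $L_n$ are positive numbers. Every schedule has some type.

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

## 3. Global convergence.

### 3.1. Diminishing increments.

If $\ell=\ell_p$, then $\lambda_{[p]}=\lambda_{[p+1]}\langle\mathbf u^{(\ell)}_{[p+1]},\mathbf u^{(\ell)}_{[p]}\rangle$. This gives the identity [14, (3.4)], which does not depend on the schedule:
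$$\lambda_{[p+1]}-\lambda_{[p]}=\tfrac12\lambda_{[p+1]}\|\mathbf u_{[p+1]}-\mathbf u_{[p]}\|^2.\tag{3.1}$$
Thus $\lambda_{[p]}$ increases to a limit $\lambda_*>0$ and the increments tend to zero, as in [9]. Put
$$e_n=\lambda_*-\lambda_{[p_n]},\qquad \Delta_n=e_n-e_{n+1}.$$
The next lemma is the Cauchy–Schwarz argument behind the quasi-cyclic rule [11].

**Lemma 3.1.** *For a schedule of type $(L_n)$ and all large $n$,*
$$\|\mathbf g(\mathbf u_{[p_n]})\|^2\le CL_n\Delta_n.\tag{3.2}$$
*If no accumulation point of the iterates is stationary, then for all large $n$,*
$$\Delta_n\ge \frac c{L_n}\qquad\text{and}\qquad\sum_{j\ge n}\frac1{L_j}\le Ce_n.\tag{3.3}$$

*Proof.* Each $\mathbf g_\ell$ is Lipschitz continuous and vanishes at some iterate of round $n$. So $\|\mathbf g(\mathbf u_{[p_n]})\|$ is at most $C$ times the sum of the norms of the increments in that round. By (3.1), this sum is at most $C\sqrt{L_n\Delta_n}$, which proves (3.2). If no accumulation point is stationary, compactness bounds the left side of (3.2) away from zero for large $n$. □

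### 3.2. Regular stationary points.

Call a stationary point *regular* if, for every nonempty set $S$ of modes, the Hessian of $\lambda$ on the spheres in $S$, with the other factors fixed, is nonsingular there. Subsets are needed because a schedule may stay within $S$ for an arbitrarily long time.

Inequality (3.5) below is modeled on estimates for products of orthogonal projections taken in arbitrary order; see [6, 10].

**Lemma 3.2.** *If a regular stationary point $\mathbf u_*$ is an accumulation point of the iterates, then*
$$\|\mathbf u_{[p]}-\mathbf u_*\|\le C\rho^n\qquad(p\ge p_n),$$
*where $\rho\in(0,1)$ depends only on $T$ and $\mathbf u_*$.*

*Proof.* At $\mathbf u_*$, the derivative of $\mathbf g_S$ with respect to the factors in $S$ is injective. Hence there is a ball $U\subset\mathcal M$ around $\mathbf u_*$ on which $\lambda\ge\lambda_*/2$ and, for every $S$,
$$\|\mathbf u-\mathbf u'\|\le C\|\mathbf g_S(\mathbf u)-\mathbf g_S(\mathbf u')\|\tag{3.4}$$
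whenever $\mathbf u,\mathbf u'\in U$ agree outside $S$. We claim that if $\mathbf u_{[p]},\dots,\mathbf u_{[q]}\in U$, then
$$\|\mathbf u_{[q]}-\mathbf u_{[p]}\|\le CD,\qquad D:=(\lambda_{[q]}-\lambda_{[p]})^{1/2},\tag{3.5}$$
with $C$ depending only on $T$ and $\mathbf u_*$.

We use induction on the size of the set $S$ of modes updated in this segment. The case $S=\emptyset$ is trivial. Let $\ell\in S$. The updates preceding the first update of $\ell$ involve fewer modes. By the induction hypothesis and (3.1), the iterate just after that first update is within $CD$ of $\mathbf u_{[p]}$. Since $\mathbf g_\ell$ vanishes there, $\|\mathbf g_\ell(\mathbf u_{[p]})\|\le CD$. The same reasoning at the last update of $\ell$ gives $\|\mathbf g_\ell(\mathbf u_{[q]})\|\le CD$. Now (3.4) yields (3.5).

Choose $p$ with $\|\mathbf u_{[p]}-\mathbf u_*\|$ and $\lambda_*-\lambda_{[p]}$ sufficiently small. By (3.5) and (3.1), no later iterate can be the first to leave $U$. Then (3.5) shows that the sequence is Cauchy, so its limit is $\mathbf u_*$.

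For large $n$, the preceding gradient estimate applied to round $n$ gives $\|\mathbf g(\mathbf u_{[p_n]})\|\le C\sqrt{\Delta_n}$. By stationarity of $\mathbf u_*$ and (3.4),
$$e_n\le C\|\mathbf u_{[p_n]}-\mathbf u_*\|^2\le C'\Delta_n,$$
where $C'>1$ depends only on $T$ and $\mathbf u_*$. Thus $e_{n+1}\le(1-1/C')e_n$. Letting $q\to\infty$ in (3.5) completes the proof. □

### 3.3. Bridges in order four.

Let $k=4$. Consider the manifold $\mathcal N$ of pairs $(\mathbf x,\mathbf x')\in\mathcal M^2$ that share their last two factors. Write
$$\mathbf x=(\mathbf u,\mathbf v,\mathbf w),\qquad \mathbf x'=(\mathbf u',\mathbf v',\mathbf w),\qquad \mathbf w=(\mathbf w^{(3)},\mathbf w^{(4)}),$$
and let $A(\mathbf w)\in\mathbb R^{I_1\times I_2}$ be the contraction of $T$ with $\mathbf w$. Define
$$G(\mathbf x,\mathbf x')=\big(\mathbf g_{\{1,2,3\}}(\mathbf x),\ \mathbf g_{\{1,2,4\}}(\mathbf x'),\ \lambda(\mathbf x)-\lambda(\mathbf x')\big).$$
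A *bridge* is a zero of $G$ at which $\lambda(\mathbf x)>0$ and $\mathbf x$ is not stationary.

At a bridge, $(\mathbf u,\mathbf v)$ and $(\mathbf u',\mathbf v')$ are singular pairs of $A(\mathbf w)$ for the same positive singular value. They cannot agree up to a common sign, since then $\mathbf g_4(\mathbf x)=\mathbf g_4(\mathbf x')=0$. Hence $\mathbf u,\mathbf u'$ are linearly independent, and so are $\mathbf v,\mathbf v'$.

The following theorem is proved in section 5.1.

**Theorem 3.3.** *Almost all tensors of a given format have the following properties, for every numbering of the modes.*

(i) *All stationary points are regular. In particular, there are finitely many.*

(ii) *If $k=4$, the derivative of $G$ on $\mathcal N$ is injective at every bridge.*

(iii) *In the format $2\times2\times2\times2$, the map $\mathbf w\mapsto A(\mathbf w)$ is transversal to the plane of multiples of rotations and to the plane of multiples of reflections.*

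From now on, *generic* means having these properties.

**Lemma 3.4.** *Let $T$ be generic of order four, and suppose that no accumulation point of the iterates is stationary. Then $e_n=O(1/n)$. In the format $2\times2\times2\times2$, $e_n=O(\rho^n)$ for some $\rho<1$.*

*Proof.* By Lemma 3.1, $e_n\ge\Delta_n>0$ for large $n$. Delete immediate repetitions from round $n$, and take a shortest string of consecutive updates in it that contains all four modes. Its first and last modes occur in it only once. After a renumbering that depends on $n$, it therefore consists of $3$, then an alternating string $1,2,\dots$ of length at least two, then $4$.

Let $\mathbf x_n$ and $\mathbf x_n'$ be the iterates just after the first and the last update of mode $1$ in this string. Then $(\mathbf x_n,\mathbf x_n')\in\mathcal N$. Each of $\mathbf g_1,\mathbf g_2,\mathbf g_3$ vanishes within one step of $\mathbf x_n$, and each of $\mathbf g_1,\mathbf g_2,\mathbf g_4$ vanishes within two steps of $\mathbf x'_n$. By (3.1),
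$$\|G(\mathbf x_n,\mathbf x_n')\|\le C\sqrt{\Delta_n}.\tag{3.6}$$

Suppose that $e_n/\sqrt{\Delta_n}\to\infty$ along a subsequence. Refine it so that the numbering is constant and $(\mathbf x_n,\mathbf x'_n)\to(\mathbf x,\mathbf x')$. The limit is a bridge with $\lambda(\mathbf x)=\lambda_*$. Property (ii) and (3.6) give $\|\mathbf x_n-\mathbf x\|\le C\sqrt{\Delta_n}$. Hence
$$e_n\le\Delta_n+\lambda_*-\lambda(\mathbf x_n)\le C\sqrt{\Delta_n},$$
a contradiction. So $\Delta_n\ge ce_n^2$ for large $n$. It follows that $1/e_{n+1}-1/e_n\ge c$, and $e_n=O(1/n)$.

In the format $2\times2\times2\times2$, suppose that $e_n/\Delta_n\to\infty$ along a subsequence, refined as before. Let $\sigma_1\ge\sigma_2$ be the singular values of $A_n=A(\mathbf w_n)$. We have $\lambda(\mathbf x_n)=\|A_n\mathbf v_n\|$ and $\lambda(\mathbf x'_n)=\|A_n\mathbf v'_n\|$, and $\mathbf v_n'$ is obtained from $\mathbf v_n$ by power iteration with $A_n^\top A_n$. In a suitable basis of right singular vectors, therefore,
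$$\mathbf v_n=(\cos\varphi,\sin\varphi),\qquad \mathbf v_n'=(\cos\varphi',\sin\varphi'),\qquad 0\le\varphi'\le\varphi\le\pi/2.$$
Consequently,
$$\lambda(\mathbf x_n')^2-\lambda(\mathbf x_n)^2=(\sigma_1^2-\sigma_2^2)\sin(\varphi-\varphi')\sin(\varphi+\varphi')\ge(\sigma_1^2-\sigma_2^2)\sin^2(\varphi-\varphi').$$
The limits $\mathbf v,\mathbf v'$ are independent, so $\sigma_1-\sigma_2\le C\Delta_n$. Thus $A_n$ is within $C\Delta_n$ of the union of the two planes in (iii).

The limit $A(\mathbf w)$ is $\lambda_*$ times an orthogonal matrix and lies on exactly one of these planes. That plane has codimension two, and $\mathbf w$ ranges over a two-dimensional torus. Transversality therefore gives $\|\mathbf w_n-\mathbf w\|\le C\Delta_n$. It follows that $\lambda(\mathbf x_n)\ge\lambda_*-C\Delta_n$ and $e_n\le C\Delta_n$, a contradiction. So $e_n/\Delta_n$ is bounded, and $e_n$ decays geometrically. □

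### 3.4. Componentwise global convergence.

**Theorem 3.5.** *Let $T$ be generic and let the schedule have type $(L_n)$. Assume one of the following:*

(a) *$k=3$;*

(b) *$\sum_n1/L_n=\infty$;*

(c) *$k=4$ and $\sup_n\, n\sum_{j\ge n}1/L_j=\infty$, which holds in particular if $L_n=o(n^2)$;*

(d) *the format is $2\times2\times2\times2$ and $\liminf_n L_n^{1/n}\le1$.*

*Then, from every admissible starting point, the ALS iterates converge to a stationary point $\mathbf u_*$. Moreover,*
$$\|\mathbf u_{[p]}-\mathbf u_*\|\le C\rho^n\qquad(p\ge p_n),$$
*where $\rho\in(0,1)$ depends only on $T$, while $C$ may also depend on the start and the schedule.*

*Proof.* By Lemma 3.2 and Theorem 3.3(i), it suffices to find a stationary accumulation point.

In case (a), delete immediate repetitions from the schedule. Three consecutive modes are then distinct infinitely often, since otherwise the schedule would eventually alternate between two modes. The increments tend to zero, so $\mathbf g$ tends to zero along these triples.

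In the other cases, suppose that there is no stationary accumulation point. Then (3.3) contradicts (b). Combined with Lemma 3.4, it gives $\sum_{j\ge n}1/L_j=O(1/n)$ in case (c), and $L_n\ge c\rho^{-n}$ for some $\rho<1$ in case (d). Both contradict the hypothesis. □

The exceptional set of tensors is independent of the schedule and the start. The theorem therefore covers random and adaptive rules whenever the realized schedule satisfies one of its hypotheses.

### 3.5. Sharpness.

**Theorem 3.6.** *Fix a format and a sequence $(L_n)$. Assume that either*

(a) *$k\ge5$ and $\sum_n1/L_n<\infty$, or*

(b) *$k=4$ and $\liminf_nL_n^{1/n}>1$.*

*Then there is a nonempty open set of tensors, each of which has an admissible starting point and a schedule of type $(L_n)$ for which neither $\mathbf u_{[p]}$ nor $\mathbf u^{(1)}_{[p]}\otimes\cdots\otimes\mathbf u^{(k)}_{[p]}$ converges. For the generic tensors in this set, no accumulation point of these iterates is stationary.*

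The proof occupies sections 5.2 and 5.3. The next result, proved in section 5.4, shows that genericity cannot be removed from Theorem 3.5 as it was in the cyclic case. Part (c) is a direct adaptation of the Łojasiewicz argument of [13, 15] and is included for comparison with part (b).

**Theorem 3.7.**

(a) *For some $3\times3\times3$ tensor, starting point, and schedule, the iterates diverge.*

(b) *For each $\alpha>0$ there are a tensor, of order depending on $\alpha$, a starting point, and a schedule of type $(n^\alpha)$ for which the iterates diverge.*

(c) *If $L_n=n^{o(1)}$, the iterates converge for every tensor, admissible starting point, and schedule of type $(L_n)$.*

## 4. Conclusion.

The convergence theorem of Wang and Chu extends far beyond cyclic updates, to a degree that depends on the order of the tensor. In order three it is enough that no factor be abandoned. From order five on, the quasi-cyclic condition is exactly the requirement on the round lengths. Order four lies strictly between these cases. Its threshold is exponential in the smallest format, and it remains open whether this is so in the larger ones.

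## 5. Appendix: Proofs of Theorems 3.3, 3.6, and 3.7.

### 5.1. Generic tensors.

We prove Theorem 3.3. Put $n_\ell=I_\ell-1$ and $D=I_1\cdots I_k$. It suffices to treat one numbering of the modes.

(i) Fix $\mathbf u\in\mathcal M$, and choose orthonormal bases in which each factor is $\mathbf e_1$. Stationarity means that the entries of $T$ with exactly one index different from $1$ vanish. This defines a subspace of codimension $\dim\mathcal M$.

On this subspace, the determinant of the Hessian for a set $S$ is a polynomial in $T$. It is not identically zero, because the Hessian is minus the identity at $T=\mathbf e_1\otimes\cdots\otimes\mathbf e_1$. So the semialgebraic set of pairs $(T,\mathbf u)$ with $\mathbf u$ stationary but not regular has fibers over $\mathcal M$ of dimension at most $D-\dim\mathcal M-1$. This set and its projection to the tensor space have dimension at most $D-1$ [1]. The projection therefore has measure zero.

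(ii) Let $m=\dim\mathcal N=2n_1+2n_2+n_3+n_4$. We first show that at a bridge the derivative of $G$ with respect to $(T,\mathbf x,\mathbf x')$ has rank at least $m$.

For fixed $(\mathbf x,\mathbf x')$, the map $G$ is linear in $T$. For a tensor in its kernel, $A=A(\mathbf w)$ satisfies
$$A\mathbf v=\mu\mathbf u,\quad A\mathbf v'=\mu\mathbf u',\quad A^\top\mathbf u=\mu\mathbf v,\quad A^\top\mathbf u'=\mu\mathbf v'$$
for some $\mu$. Such a matrix is determined by $\mu$ and a linear map from $\{\mathbf v,\mathbf v'\}^\perp$ to $\{\mathbf u,\mathbf u'\}^\perp$. This accounts for at least
$$I_1I_2-1-(I_1-2)(I_2-2)=2n_1+2n_2-1$$
conditions. The equations $\mathbf g_3(\mathbf x)=0$ and $\mathbf g_4(\mathbf x')=0$ add $n_3$ and $n_4$ independent conditions. Indeed, they concern the components of $T$ along $(\mathbf w^{(3)})^\perp\otimes\mathbf w^{(4)}$ and $\mathbf w^{(3)}\otimes(\mathbf w^{(4)})^\perp$, respectively. Thus the rank with respect to $T$ is at least $m-1$.

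Next, with $\psi=\langle\mathbf v,\mathbf v'\rangle-\langle\mathbf u,\mathbf u'\rangle$, we have identically
$$\langle\mathbf g_1(\mathbf x),\mathbf u'\rangle-\langle\mathbf g_2(\mathbf x'),\mathbf v\rangle+(\lambda(\mathbf x)-\lambda(\mathbf x'))\langle\mathbf v,\mathbf v'\rangle=\lambda(\mathbf x)\psi.$$
At a bridge, $\psi=0$, and differentiation shows that $d\psi$ is a linear combination of the differentials of the components of $G$. It is nonzero because $\mathbf v'\ne\pm\mathbf v$, and it annihilates all variations of $T$. So the full rank is at least $m$.

Choose any $m$ scalar components of $G$. Where their differentials are independent, their common zeros form a manifold of dimension $D$. By Sard's theorem, almost every $T$ is a regular value of the projection of this manifold to the tensor space. For such $T$, the derivative of these components with respect to $(\mathbf x,\mathbf x')$ is invertible at those zeros. There are finitely many choices of components, and every bridge is covered by one of them.

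(iii) For each $\mathbf w$, the linear map $T\mapsto A(\mathbf w)$ is onto. The assertion follows from the parametric transversality theorem [4]. □

### 5.2. Steering along a double singular value.

Identify $\mathbb R^2$ with $\mathbb C$. The construction uses the following data, to be specified in section 5.3:

- an interval $J=[\gamma,2\gamma]$ with $0<\gamma\le1/2$, and interior points $\theta_3<\dots<\theta_k$;
- a constant $a>0$;
- complex numbers $b_3,\dots,b_k$ of modulus one that span $\mathbb C$ over $\mathbb R$.

We require that each function
$$h_\ell(\theta)=\operatorname{Re}\big(b_\ell(e^{-\mathrm i\theta}-e^{-\mathrm i\theta_\ell})\big)$$
have nonvanishing derivative on $J$. Fix $\sigma>0$ so that the intervals $J_\ell=[\theta_\ell-\sigma,\theta_\ell+\sigma]$ are disjoint and lie in $J$. Fix $\kappa\in(0,1/2)$ so that $|h_\ell(\theta)|\ge3\kappa$ whenever $\theta\in J$ and $|\theta-\theta_\ell|\ge\sigma/2$.

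In this section and the next, $c$ and the constants in $O(\cdot)$ depend only on these data and the format. The number $\delta>0$ is sufficiently small in terms of the same quantities.

*The tensors.* Let $B_\ell$ be the real symmetric $2\times2$ matrix acting by $v\mapsto b_\ell\bar v-\operatorname{Re}(b_\ell e^{-\mathrm i\theta_\ell})v$. Then $\langle v,B_\ell v\rangle=h_\ell(\theta)$ for $v=e^{\mathrm i\theta/2}$. For small $\eta>0$, put
$$T_\eta=\mathrm{Id}\otimes\mathbf e_1\otimes\cdots\otimes\mathbf e_1+\eta\sum_{\ell=3}^kB_\ell\otimes\mathbf e_1\otimes\cdots\otimes\mathbf e_2\otimes\cdots\otimes\mathbf e_1.$$
Here $\mathbf e_2$ stands in mode $\ell$, and the $2\times2$ matrices $\mathrm{Id}$ and $B_\ell$ are padded with zeros. We consider all $T$ in a small neighborhood of $T_\eta$.

*The coordinates.* For $\ell\ge3$, write $\mathbf u^{(\ell)}$ as a positive multiple of $(1,\eta y_\ell,\xi_\ell)$, where $y_\ell\in\mathbb R$ and $\xi_\ell\in\mathbb R^{I_\ell-2}$. Let $A(y,\xi)$ be the contraction of $T$ with these unnormalized vectors, for $\|y\|,\|\xi\|\le1$. For $T_\eta$, it is the padded matrix $\mathrm{Id}+\eta^2\sum y_\ell B_\ell$.

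For nearby $T$, the matrix $A^\top A$ has two eigenvalues near $1$ and the others near $0$. Its spectral projector for the first two is smooth in $(T,y,\xi)$. Hence there is a smooth orthogonal matrix $R(T,y,\xi)$, equal to the identity when $T=T_\eta$, such that $R^\top A^\top AR$ is block diagonal. Its leading $2\times2$ block is a positive multiple of
$$v\mapsto v+2\eta^2Z\bar v,$$
which defines a smooth complex function $Z=Z(y,\xi)$.

Write $\mathbf u^{(2)}$ as a positive multiple of $R\,(e^{\mathrm i\theta/2},\zeta)$, with $\theta\in J$, $\zeta\in\mathbb R^{I_2-2}$, and $\|\zeta\|\le1$. We use two kinds of double updates. Both begin with mode $1$, so the previous value of $\mathbf u^{(1)}$ is irrelevant.

- Updating modes $1,2$ at least halves $\|\zeta\|$ and acts on $\theta$ by
$$\theta\mapsto\theta+2\arg(1+2\eta^2Ze^{-\mathrm i\theta}).\tag{5.1}$$
- Updating modes $1,\ell$, with $\ell\ge3$, replaces $(y_\ell,\xi_\ell)$ by smooth functions $(Y_\ell,\Xi_\ell)$ of $(\theta,\zeta,y,\xi)$.

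For $T_\eta$, the functions $Z$, $Y_\ell$, and $\Xi_\ell$ do not depend on $\zeta$ or $\xi$. With $v=e^{\mathrm i\theta/2}$, they satisfy
$$Z=\sum y_\ell b_\ell+O(\eta^2),\qquad Y_\ell=\frac{\langle Av,B_\ell v\rangle}{\langle Av,(A-\eta^2y_\ell B_\ell)v\rangle}=h_\ell(\theta)+O(\eta^2),\qquad\Xi_\ell=0$$
in the $C^1$ norm. Choose first $\eta$ with $\eta^2\le\delta$, and then an open neighborhood $\mathcal O$ of $T_\eta$, such that for $T\in\mathcal O$,
$$\Big\|Z-\sum y_\ell b_\ell\Big\|_{C^1},\quad\|Y_\ell-h_\ell\|_{C^1},\quad\|\Xi_\ell\|_{C^1},\quad\|R-\mathrm{Id}\|\ \le\ \delta.\tag{5.2}$$

We will control $y$, and $\xi$ will follow it. For $\|y\|\le\kappa$, consider the equations
$$Y_\ell(\vartheta_\ell,0,y,\xi^*)=y_\ell,\qquad\Xi_\ell(\vartheta_\ell,0,y,\xi^*)=\xi^*_\ell,\qquad\ell=3,\dots,k,\tag{5.3}$$
in the unknowns $(\vartheta,\xi^*)$. For $T_\eta$ they have a unique solution. It has $\xi^*=0$ and $|\vartheta_\ell-\theta_\ell|<\sigma/2$, and the Jacobian there is invertible. By the implicit function theorem and compactness, we can shrink $\mathcal O$ so that (5.3) has a smooth solution with $\vartheta_\ell(y)\in J_\ell$ and $\|\xi^*\|_{C^1}\le\delta$.

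Fix $T\in\mathcal O$, and put $d=\xi-\xi^*(y)$.

**Lemma 5.1.** *Let $j\ne\ell$ belong to $\{3,\dots,k\}$, let $0<r\le\delta$, and let $s\in\mathbb R$. Suppose that*
$$\theta\in J_j,\qquad\|\zeta\|\le1,\qquad\|y\|\le\kappa/2,\qquad|Z|,\ |s|,\ \|d\|\le4r,$$
*and*
$$\operatorname{sign}(\theta_\ell-\theta_j)\operatorname{Im}(Ze^{-\mathrm it})\ge ar\qquad(t\in J).\tag{5.4}$$
*Then there is $N\ge1$ with $N=O(1/(\eta^2r))$ such that $N$ double updates $1,2$, followed by the double update $1,\ell$, have the following effect:*

(i) *afterwards $\theta\in J_\ell$ and $\zeta=O(\delta)$;*

(ii) *$y_\ell$ changes by $s+O(\delta r)$, and $Z$ changes by $sb_\ell+O(\delta r)$;*

(iii) *afterwards $d_\ell=O(\delta r)$, and the other components of $d$ change by $O(\delta r)$.*

*Proof.* During the updates $1,2$, the number $Z$ is constant. By (5.1) and (5.4), each double update moves $\theta$ in the direction from $J_j$ to $J_\ell$, by at least $c\eta^2r$ and at most $O(\delta r)$. Crossing the gap between these intervals takes at least $c/(\delta r)$ double updates. Hence, once $\theta$ enters $J_\ell$,
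$$\|\zeta\|\le2^{-c/(\delta r)}=O(\delta r).$$

If we continue, then within $O(1/(\eta^2r))$ double updates $\theta$ visits both outer quarters of $J_\ell$. The quantity $Y_\ell-y_\ell-s$ has opposite signs on these quarters, and its successive values in between differ by $O(\delta r)$. Stop at a time when it is $O(\delta r)$. At that time $|h_\ell(\theta)|<3\kappa$, so $|\theta-\theta_\ell|<\sigma/2$. Now update modes $1,\ell$. This changes $y_\ell$ as asserted. The resulting change of $R$ alters $\theta$ and $\zeta$ by $O(\delta)$, which proves (i).

At the stopping time, (5.2) and (5.3) give
$$Y_\ell(\theta,0,y,\xi^*)-Y_\ell(\vartheta_\ell,0,y,\xi^*)=O(r).$$
Since $|\partial_\theta Y_\ell|\ge c$, it follows that $\theta-\vartheta_\ell=O(r)$. Hence $\Xi_\ell(\theta,\zeta,y,\xi)-\xi_\ell^*(y)=O(\delta r)$. The update changes $\xi^*(y)$ by $O(\delta r)$, and (iii) follows. In particular $\xi$ changes by $O(r)$, so (5.2) gives the assertion about $Z$. □

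### 5.3. Divergence on open sets.

We prove Theorem 3.6. Call an application of Lemma 5.1 a *leg to $\ell$ at scale $r$*. Start with $\theta=\theta_3$, $\zeta=0$, and $d=0$. Such a start is admissible. Each round consists of legs to $4,5,\dots,k,3$, in this order, and therefore contains all modes.

The scales of consecutive legs will differ by a factor of at most two. Each $d_\ell$ is reset once per round, so Lemma 5.1(iii) gives, inductively, $d=O(\delta r)$ at the current scale. The hypothesis on $d$ thus always holds.

We also note that $y\mapsto Z(y,\xi^*(y))$ is $O(\delta)$-close in $C^1$ to a fixed surjective linear map. By the contraction principle on a complement of the kernel, it takes every value of modulus at most $\delta$ at some $y=O(\delta)$.

*Case* (a). Take $\gamma=1/2$, $a=1/4$, $b_3=b_k=\mathrm i$, and $b_4=\dots=b_{k-1}=1$. A round at scale $r$ has at most $K/r$ updates, with $K=O(\eta^{-2})$ independent of $r$. Put
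$$r_n=\min\Big\{\bar r,\ K\sum_{j\ge1}\frac{2^{-|n-j|}}{L_j}\Big\}.$$
Then $1/2\le r_{n+1}/r_n\le2$. The second expression in the minimum is summable in $n$. Hence $\sum r_n\le\delta$ if $\bar r>0$ is small enough, and $K/r_n\le L_n$ for all large $n$.

Choose the initial $y=O(\delta)$ so that $Z=\mathrm ir_1$. Suppose that round $n$ begins with $\theta\in J_3$ and $|Z-\mathrm ir_n|\le r_n/8$. Perform its legs at scale $r_n$ as follows.

1. On each of the legs to $4,\dots,k-1$, take $s=-\operatorname{Re}Z$. There is at least one such leg because $k\ge5$. Afterwards $\operatorname{Re}Z=O(\delta r_n)$, and $\operatorname{Im}Z$ has changed by $O(\delta r_n)$.
2. On the leg to $k$, take $s=-r_n-\operatorname{Im}Z$. Afterwards $Z=-\mathrm ir_n+O(\delta r_n)$.
3. On the leg to $3$, take $s=r_{n+1}-\operatorname{Im}Z$. Afterwards $Z=\mathrm ir_{n+1}+O(\delta r_n)$.

On the legs to $4,\dots,k$ we have $|Z-\mathrm ir_n|\le r_n/4$, and on the leg to $3$ we have $|Z+\mathrm ir_n|\le r_n/4$. Since $\cos t>1/2$ on $J$, condition (5.4) holds each time. Also $|Z|,|s|\le4r_n$, and $y=O(\delta+\sum r_j)=O(\delta)$ throughout. So every leg is justified, and the assumption on $Z$ is restored for round $n+1$. The schedule has type $(L_n)$.

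*Case* (b). Choose $\rho\in(1/2,1)$ with $\rho^{-2}<\liminf L_n^{1/n}$. Take $\gamma$ with $\cos\gamma>\rho$, and put $a=(\cos\gamma-\rho)/2$ and $b_\ell=\mathrm ie^{\mathrm i\theta_\ell}$. Then $h_\ell(\theta)=\sin(\theta-\theta_\ell)$.

Choose $y^*=O(\delta)$ with $Z(y^*,\xi^*(y^*))=0$, and put $w=y-y^*$. If $w,d=O(r)$, then $Z=w_3b_3+w_4b_4+O(\delta r)$, so
$$\operatorname{Im}(Ze^{-\mathrm it})=w_3\cos(t-\theta_3)+w_4\cos(t-\theta_4)+O(\delta r).\tag{5.5}$$
Give the legs $m=0,1,2,\dots$ the scales $r=\delta\rho^m$, and start with $w=\delta(-\rho,1)$.

- A leg to $4$ begins with $w=r(-\rho,1)+O(\delta r)$. Take $s=\rho^2r-w_4$.
- A leg to $3$ begins with $w=r(-1,\rho)+O(\delta r)$. Take $s=-\rho^2r-w_3$.

In both situations $|Z|,|s|\le4r$, and (5.5) implies (5.4). Each leg produces the situation required by the next. The errors do not accumulate, since each component of $w$ is aimed at a prescribed value once per round. Round $n$ has $O(\eta^{-2}\delta^{-1}\rho^{-2n})$ updates, which is at most $L_n$ for large $n$.

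In both cases, $\theta$ lies in $J_3$ at the ends of infinitely many legs, and in $J_k$ at the ends of infinitely many others. At these times $\mathbf u^{(2)}=(e^{\mathrm i\theta/2},0)+O(\delta)$. So the line spanned by $\mathbf u^{(2)}$ does not converge, and neither does the rank-one tensor. If $T$ is generic, Lemma 3.2 excludes stationary accumulation points. □

### 5.4. Examples of exception.

We prove Theorem 3.7.

(a) Denote the three factors by $\mathbf u,\mathbf v,\mathbf w$, and let
$$\lambda=u_1v_1w_1+u_2v_2w_1+u_3v_1w_2+u_2v_3w_3.$$
Start with positive entries. They remain positive under every update.

With $\mathbf v$ fixed, alternating modes $1$ and $3$ applies to $\mathbf w$ the power method for a block diagonal matrix. Its blocks are the scalar $v_1^2$ on $w_2$ and
$$\begin{bmatrix}v_1^2+v_2^2&v_2v_3\\v_2v_3&v_3^2\end{bmatrix}$$
on $(w_1,w_3)$. The latter block has positive entries, and its largest eigenvalue exceeds $v_1^2$. So finitely many updates achieve $w_3>w_2$.

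With $\mathbf u$ fixed, the corresponding blocks are $u_2^2$ on $w_3$ and a block on $(w_1,w_2)$ with positive entries, one diagonal entry being $u_1^2+u_2^2$. So alternating modes $2$ and $3$ achieves $w_2>w_3$.

With $\mathbf w$ fixed, the matrix acting on $\mathbf u$ has the block $w_1^2+w_3^2$ on $u_2$, and a block on $(u_1,u_3)$ with positive entries and largest eigenvalue $w_1^2+w_2^2$. Alternating modes $1$ and $2$ thus drives $u_2$ to $1$ if $w_3>w_2$, and to $0$ if $w_2>w_3$. By combining these phases, we make $u_2>3/4$ and $u_2<1/4$ infinitely often.

(b) Choose $m\ge5$ with $2/(m-4)<\alpha$, and put
$$f(q_0,\dots,q_m)=1-\tfrac12\big(q_0q_1+(1-q_0)q_2\big)q_3\cdots q_m.$$
This function is affine in each variable and maps the unit cube into $[1/2,1]$. Let $T$ have order $2m+2$, with all indices in $\{0,1\}$. Its entry at $(s_0,s_0,\dots,s_m,s_m)$ is $f(s_0,\dots,s_m)$, and its other entries are zero.

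Write the two factors of pair $j$ as positive multiples of $(1,\mu_j)$ and $(1,\nu_j)$, with $\mu_j,\nu_j>0$ and initially $\mu_j=\nu_j$. Put $q_j=\mu_j\nu_j/(1+\mu_j\nu_j)$ and $z_j=\log\nu_j$. Contracting all other pairs leaves a positive multiple of $\operatorname{diag}(1,\kappa_j)$, where
$$\kappa_j=\frac{f|_{q_j=1}}{f|_{q_j=0}}\in[1/2,2].$$
A *move* of pair $j$ updates its two factors in turn, sending $(\mu_j,\nu_j)$ to $(\kappa_j\nu_j,\kappa_j^2\nu_j)$. Thus $q_j/(1-q_j)$ is always within a factor two of $e^{2z_j}$. The move changes $z_j$ by $2\log\kappa_j$, which has the same sign as $\partial f/\partial q_j$ and is comparable to it in size.

For each large integer $i$, put $\varepsilon=e^{-20i}$ and define a target $z^i$ by
$$z_0^i=-(-1)^i,\quad z_1^i=-10i+2(-1)^i,\quad z_2^i=-10i-2(-1)^i,\quad z_j^i=-10i\ \ (j\ge3).$$
In the box $\|z-z^i\|_\infty\le20$, the following hold with constants independent of $i$.

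- A move of a pair $j\ge1$ lowers $z_j$ by an amount comparable to $\varepsilon^{m-2}$.
- A move of pair $0$ changes $z_0$ by $O(\varepsilon^{m-1})$. If $z_1$ and $z_2$ are within $1/2$ of their targets, the change is comparable to $\varepsilon^{m-1}$ and has the sign of $z_0^i$.

Stage $i$ begins with $\|z-z^{i-1}\|_\infty\le1/2$ and has phases $j=1,\dots,m,0$. A round of phase $j$ consists of $\lceil\varepsilon^{-2}\rceil$ moves of pair $j$ and one move of every other pair. It is repeated until $z_j$ passes its target.

Each round advances $z_j$ by between $c\varepsilon^{m-3}$ and $C\varepsilon^{m-4}$. A phase therefore has between $c\varepsilon^{4-m}$ and $C\varepsilon^{3-m}$ rounds, during which the other coordinates drift by $O(\varepsilon)$. For large $i$, the stage consequently stays in the box and ends within $O(\varepsilon)$ of $z^i$. Starting from a sufficiently large $i$, the stages can be continued indefinitely, and $z_0$ oscillates between values near $1$ and $-1$.

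If round $n$ belongs to a stage $i$ other than the first, it has $O(\varepsilon^{-2})$ updates, and the preceding stage shows that $n\ge c\varepsilon^{4-m}$. Its length is thus $O(n^{2/(m-4)})$, which is at most $n^\alpha$ for large $n$.

(c) Apply the Łojasiewicz gradient inequality [8] on a finite cover of the compact level set $\{\lambda=\lambda_*\}$. It gives $\vartheta\in(1/2,1)$ such that $|\lambda-\lambda_*|^\vartheta\le C\|\mathbf g\|$ near that set. We may assume that all $e_n>0$, since otherwise the iterates are eventually constant. By (3.2), for large $n$,
$$e_{n+1}^{1-2\vartheta}-e_n^{1-2\vartheta}\ge(2\vartheta-1)e_n^{-2\vartheta}\Delta_n\ge c/L_n.$$
Hence $e_n\le n^{-\beta+o(1)}$, where $\beta=1/(2\vartheta-1)>1$. Rounds $N,\dots,2N-1$ contain at most $N^{1+o(1)}$ updates. By (3.1) and the Cauchy–Schwarz inequality, the norms of their increments sum to at most $N^{(1-\beta)/2+o(1)}$. This is summable over powers of two, so the iterates converge. □
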